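# Label Outliers Cost Linear Large-Margin Machines One Square Root per Class in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicategory large-margin classifiers minimize one convex loss over all $k$ classes at once. Numerical studies suggest that their sensitivity to outliers depends on whether the loss is soft, hard or in between. We show that, for linear scores, the worst case is governed by $k$.

Take any convex loss that is bounded below and calibrated at noise-free points, with any penalty on the slopes. For $k\ge3$ and small $\varepsilon$, there is a linear rule on standard Gaussian inputs for which a fraction $\varepsilon$ of wrong labels forces a test error of order at least $\varepsilon^{2^{-(k-3)}}$. One wrong label among $n$ suffices, with $\varepsilon=1/n$.

For logistic regression, the Weston–Watkins SVM and a family of pairwise losses ranging from soft to hard, we find the exact exponent. Over linear rules and input densities at most twice the Gaussian density in dimension $d\le\varepsilon n$, their worst-case error for fixed $k\ge 3$ is $\varepsilon^{2^{-(k-1)}}$ up to a logarithmic factor, under the best ridge penalty. In the same setting, a reweighted machine that is given $\varepsilon$ returns a linear classifier with error $\tilde O(k^3\sqrt\varepsilon)$ after $O(k^3\log(k/\varepsilon))$ convex fits.

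**Keywords:** convex loss; label noise; large-margin; multicategory classification; robustness

## 1. Introduction

Training sets often contain a few wrong labels, and a practitioner would like to know which classifier suffers least from them. Liu et al. (2011) connected soft classifiers, which estimate class probabilities, with hard ones such as the Support Vector Machine (SVM), through the Large-margin Unified Machine (LUM). Zhang and Liu (2013) introduced its multicategory version, the MLUM. In their experiments, one percent of randomly labeled outliers badly damaged the soft classifier in a twenty-class problem, and an intermediate loss did best. They noted that this pattern had not been observed with two classes. This raises two questions. Do outliers act differently when there are many classes? How much protection can the choice of loss provide?

The binary case is well understood. Convex losses can fail badly on specially constructed discrete distributions (Long and Servedio, 2010; Ben-David et al., 2012), but the damage is moderate when the inputs are well spread. For halfspaces through the origin, a fraction $\varepsilon$ of wrong labels gives logistic regression an error of $\tilde O(\sqrt\varepsilon)$ (Frei et al., 2021). Ji et al. (2022) proved that this is sharp, and that it improves to $\tilde O(\varepsilon)$ for densities such as the Gaussian. The Gaussian lower bound of Diakonikolas et al. (2020) for general convex losses exceeds $\varepsilon$ only by a logarithmic factor.

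For many classes, Diakonikolas, Iakovidis and Ma (2026) showed that the perceptron can need exponentially many steps in $k$ to reach an exponentially small error, even on clean Gaussian data. Diakonikolas, Kane and Ma (2026) obtained error $\tilde O(k\varepsilon)$ in polynomial time for log-concave inputs, by combining hypotheses for pairs of classes. These results do not describe the minimizer of a simultaneous convex loss, which is the estimator in common use.

We study that minimizer for linear scores. Our findings are as follows.

- For every convex loss that is bounded below and calibrated at noise-free points, there is a Gaussian problem with error of order at least $\varepsilon^{2^{-(k-3)}}$. Uniformly random label noise is enough, and no penalty on the slopes helps. For the standard losses and about $\log_2\log_2 n$ classes, one wrong label keeps the error above a negative power of $\log\log n$.
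- For logistic regression and pairwise LUM losses with tail parameter $a\ge1$, the worst-case exponent is exactly $2^{-(k-1)}$, over input densities at most twice the Gaussian density. It is the same for soft, hard and intermediate members.
- For such densities, learning one weight for each pair of classes restores the binary exponent $1/2$. The output is still a single linear classifier, and its error bound is polynomial in $k$ and free of the dimension.

Section 2 describes the model and the losses. Section 3 gives the general lower bound and the exact rate. Section 4 presents the reweighted machine, and Section 5 discusses the scope of the results. All proofs are in the appendix.

## 2. Methodology

### 2.1 Linear Learning with Wrong Labels

Let $X_1,\dots,X_n$ be independent with law $P$ on $\mathbb R^d$, and let $\phi$ be the standard Gaussian density. We call $P$ *regular* if it has a density at most $2\phi$. The true class is given by a *linear rule* $h^*(x)=\operatorname{argmax}_j f_j^*(x)$, where $f_1^*,\dots,f_k^*$ are distinct affine functions.

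The labels $y_1,\dots,y_n$ are *$\varepsilon$-contaminated* if $y_i=h^*(X_i)$ for all but at most $\varepsilon n$ indices. The wrong labels may depend on all the inputs. Throughout, $\varepsilon\le1/3$ and $\Lambda=\sqrt{\log(1/\varepsilon)}$.

A linear machine fits $f_j(x)=\beta_j^Tx+b_j$, subject to $\sum_jf_j=0$, by minimizing

$$\frac1n\sum_{i=1}^nV(f(X_i),y_i)+J(\beta_1,\dots,\beta_k).\tag{1}$$

The first term is the *training loss*. The penalty satisfies $J\ge0$ and $J(0)=0$, and the usual choice is the ridge penalty $\frac\lambda2\sum_j|\beta_j|^2$. As in Zhang and Liu (2013), intercepts are not penalized and ties count as errors:

$$\operatorname{Err}(f)=P\Big(f_{h^*(X)}(X)\le\max_{j\ne h^*(X)}f_j(X)\Big).$$

For fixed $k$ and $d$, minimizing the number of training errors gives error $O(\varepsilon+n^{-1}\log n)$ by standard VC bounds. The slower rates below are therefore due to the surrogate loss.

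### 2.2 Loss Functions

The LUM loss with parameters $a>0$ and $c\ge0$ is

$$\ell(u)=\begin{cases}1-u,&u<\frac c{1+c},\\[2pt] \frac1{1+c}\Big(\frac a{(1+c)u-c+a}\Big)^a,&u\ge\frac c{1+c}.\end{cases}\tag{2}$$

It is soft at $c=0$, and at $c=\infty$ it is the hinge loss $[1-u]_+$. The case $a=c=1$ is distance weighted discrimination (Marron et al., 2007). The MLUM loss is

$$V(f,y)=\gamma\ell(f_y)+(1-\gamma)\sum_{j\ne y}\ell(-f_j).\tag{3}$$

We also consider the logistic loss and the pairwise LUM loss,

$$V(f,y)=\log\sum_je^{f_j-f_y},\qquad V(f,y)=\sum_{j\ne y}\ell(f_y-f_j)\quad(a\ge1,\ 0\le c\le\infty).\tag{4}$$

The latter has the pairwise comparison form of Zhang (2004). At $c=\infty$ it is the SVM of Weston and Watkins (1999).

Our general lower bound needs only the following property.

**Assumption A** (with constant $\Gamma\ge1$). For all $f$ and all $j\ne y$, we have $V(f,y)\ge[1-(f_y-f_j)]_+$. Moreover, some score vector $v$ satisfies $V(v,1)\le1/8$ and $V(v,y)\le\Gamma$ for all $y$.

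A *normalization* of $V$ is a loss $rV(sf,y)-t_y$ with $r,s>0$. After a corresponding change of $J$, it gives the same classifiers in (1).

**Proposition 1.** *Suppose that each $V(\cdot,y)$ is finite, convex and bounded below, and that*

$$\inf\Big\{V(f,y):f_y\le\max_{j\ne y}f_j\Big\}>\inf_fV(f,y).$$

*Then a normalization of $V$ satisfies Assumption A. One may take*

- *$\Gamma=2\log(16k)+1$ for the logistic loss;*
- *$\Gamma=9k$ for the pairwise LUM loss;*
- *$\Gamma=2$ for the loss of Crammer and Singer (2001);*
- *$\Gamma=16k^2/(1-\gamma)^2$ for the MLUM with $a\ge1$ and $\gamma<1$.*

The displayed condition is classification calibration (Tewari and Bartlett, 2007) at points where one class has probability one. This is what we mean by calibration at noise-free points.

### 2.3 The Priority Rule

Let $k\ge3$, and write a point of $\mathbb R^{k-1}$ as $x=(x_2,\dots,x_k)$. Given $p\le1/(16k)$, let $\tau$ be the upper $p$-quantile of $N(0,1)$. The *priority rule* $h(x)$ is the largest $j$ with $x_j>\tau$, or $1$ if there is none. For example, it reports the most serious of several abnormal measurements.

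Decision trees of halfspaces are limits of linear rules (Daniely et al., 2012). We approximate $h$ by the linear rule $h^*$ with scores

$$f_1^*=0,\qquad f_j^*(x)=\varepsilon^{-3j}(x_j-\tau),\quad j=2,\dots,k.\tag{5}$$

Let $G=\{x:x_k\le0,\ |x|\le2\sqrt k\}$. This set of ordinary inputs has Gaussian probability at least $3/8$.

**Assumption B.** At least $\varepsilon n/(16k)$ indices have $X_i\in G$ and $y_i=k$.

## 3. Statistical Properties

### 3.1 A Lower Bound for General Losses

Every minimizer of (1) has a training loss no larger than that of any constant score vector. Our first theorem shows that this property alone prevents accurate classification.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $k\ge3$, $\Gamma\ge1$ and $1/n\le\varepsilon\le(k\Gamma)^{-C}$. Let $P=N(0,I_{k-1})$, and let $h^*$ be the rule (5) with $p=1/(16k\Gamma)$. With probability at least $1-e^{-3n\varepsilon}$, the following holds simultaneously for all $\varepsilon$-contaminated labels and all losses satisfying Assumption A with constant $\Gamma$.*

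*Let $f$ be affine, with training loss no larger than that of any constant score vector. If Assumption B holds, or if $\max_j|\beta_j|\le1/\varepsilon$, then*

$$\operatorname{Err}(f)\ge(k\Gamma)^{-C}\,\varepsilon^{2^{-(k-3)}}.\tag{6}$$

Since the statement is simultaneous, it covers any data-dependent choice of penalty and of loss with the given $\Gamma$. In particular, it covers the MLUM tuned over $a\ge1$, $0\le c\le\infty$, $0\le\gamma\le0.9$ and $\lambda$. Three cases are of particular interest.

1. **Random noise.** Replace each label, independently with probability $\varepsilon/2$, by a uniformly random class. By Chernoff's inequality, the labels are $\varepsilon$-contaminated and satisfy Assumption B with probability at least $1-2e^{-n\varepsilon/(24k)}$. The Bayes rule is still $h^*$, yet (6) persists as $n\to\infty$.
2. **One wrong label.** Give label $k$ to one training point in $G$, and take $\varepsilon=1/n$. For large $n$, the error is at least $(k\Gamma)^{-C}n^{-2^{-(k-3)}}$. If $k=\lceil\log_2\log_2n\rceil+3$, the last factor is at least $1/2$. For $\Gamma$ polynomial in $k$, the error is then at least $(\log\log n)^{-O(1)}$.
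3. **No wrong labels.** Ridge logistic regression satisfies the slope condition whenever $\lambda\ge2\varepsilon^2\log k$, so (6) applies to it on clean data.

The idea of the proof is as follows. Let $N_j$ be the size of $f_j-f_1$. The boundary of class $j+1$ should stay flat where it meets the boundary of class $j$, but the fitted boundary bends there by an angle of about $N_j/N_{j+1}$. A fraction $N_j/N_{j+1}$ of the points is then misclassified, each by a score of about $N_j$. A bounded loss therefore forces $N_{j+1}\gtrsim N_j^2$. The wrong labels force $N_k\lesssim1/\varepsilon$, and each step down the list of classes takes a square root. Repeated squaring of this kind is familiar from error bounds for semidefinite programs (Sturm, 2000).

### 3.2 The Exact Rate for Soft, Hard and Intermediate Losses

For the losses in (4), nothing worse than one square root per class can happen, and all $k-1$ square roots can occur.

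**Theorem 2.** *Consider (1) with a loss from (4) and the ridge penalty.*

*(a) Let $k\ge2$ and $\varepsilon\ge d/n$. Let $P$ be regular and $h^*$ be any linear rule. With probability at least $1-e^{-3n\varepsilon}$, for all $\varepsilon$-contaminated labels and all $0\le\lambda\le\varepsilon^2$, every minimizer satisfies*

$$\operatorname{Err}(\hat f)\le Ck^5\Lambda\,\varepsilon^{2^{-(k-1)}},$$

*where $C$ is an absolute constant.*

*(b) For each $k\ge3$ there are a regular $P$ on $\mathbb R^{k-1}$ and a constant $C_k$ with the following property. Let $1/n\le\varepsilon\le1/C_k$, and let $h^*$ be the rule (5) with $p=1/(16k)$. With probability at least $1-e^{-3n\varepsilon}$, there are $\varepsilon$-contaminated labels for which every minimizer, for every loss in (4) and every $\lambda\ge0$, satisfies*

$$\operatorname{Err}(\hat f)\ge(C_k\Lambda)^{-1}\varepsilon^{2^{-(k-1)}}.$$

A minimizer exists whenever $\lambda>0$ and every label occurs in the sample. The worst-case rate is thus $\varepsilon^{1/4}$ for three classes, $\varepsilon^{1/8}$ for four and $\varepsilon^{1/512}$ for ten. Moving between soft and hard losses in (4) can improve it by at most a constant multiple of $\log(1/\varepsilon)$.

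## 4. Computational Algorithm

The difficulty arises because different pairs of classes need very different scales, while the loss measures them in one unit. We therefore give each pair a weight $\omega_{lj}=\omega_{jl}$. For an affine function $u$, write $\|u\|^2=u(0)^2+|\nabla u|^2$. With any LUM loss $\ell$, including the hinge, consider minimizing

$$\frac1n\sum_{i=1}^n\sum_{j\ne y_i}\ell\big(\omega_{y_ij}(f_{y_i}-f_j)(X_i)\big)+\frac{\varepsilon^2}2\sum_{l<j}\omega_{lj}^2\|f_l-f_j\|^2\tag{7}$$

over affine $f$ with $\sum_jf_j=0$. This problem is strongly convex, and for the hinge it is a quadratic program. Let $\theta=C_1k\sqrt{\Lambda\varepsilon}$, where $C_1$ is a sufficiently large absolute constant.

**Step 1.** Set all weights to $1$.

**Step 2.** Solve (7). For $l\ne j$, let $E_{lj}$ be the fraction of all indices with $y_i=l$ and $\hat f_j(X_i)\ge\hat f_l(X_i)$.

**Step 3.** If every $E_{lj}\le\theta$, return $\hat f$. Otherwise double the weight of each pair with $\max(E_{lj},E_{jl})>\theta$, and go to Step 2.

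**Theorem 3.** *Let $k\ge2$ and $\varepsilon\ge d/n$. Let $P$ be regular and $h^*$ be any linear rule. With probability at least $1-e^{-3n\varepsilon}$, for all $\varepsilon$-contaminated labels, the algorithm stops after at most $Ck^3\log(k/\varepsilon)$ fits and returns an affine $\hat f$ with*

$$\operatorname{Err}(\hat f)\le Ck^3\sqrt{\Lambda\varepsilon},$$

*where $C$ is an absolute constant.*

The proof shows that a large training error on a pair certifies that its weight is too small. Rescaling in response to such a certificate follows an idea of Chubanov (2015) for linear feasibility. For log-concave inputs, Diakonikolas, Kane and Ma (2026) achieve a smaller error with a combination of pairwise hypotheses. Theorem 3 keeps the form $\operatorname{argmax}_j(\beta_j^Tx+b_j)$ and needs only an upper bound on the density.

## 5. Discussion

Wrong labels can affect multicategory linear machines much more than binary ones. For the standard losses, a noise rate that is doubly exponentially small in $k$ can already cause an error of $k^{-O(1)}$. Choosing a softer or harder loss does not remove this effect, whereas rescaling the pairs of classes does. These are worst-case statements. They are compatible with the differences that Zhang and Liu (2013) found on particular examples.

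Several cases remain outside our results.

- Theorem 1 concerns linear scores. It does not cover truncated losses (Wu and Liu, 2007), losses unbounded below (van Rooyen et al., 2015), or the MLUM with $\gamma=1$, which violates the condition in Proposition 1.
- For the MLUM with $\gamma<1$ we prove only the lower bound.
- For exactly Gaussian inputs, we place the exponent of the losses in (4) between $2^{-(k-1)}$ and $2^{-(k-3)}$, without determining it.

## Appendix

We use two standard facts. First, for a nonzero affine function $u$ and a standard Gaussian vector $\xi$,

$$\Pr(|u(\xi)|\le t\|u\|)\le4t.\tag{8}$$

Indeed, a nondegenerate normal variable with second moment $1$ has density at most $1$ on $[-1/4,1/4]$, and the constant case is trivial. Second, let $P_n$ be the empirical law of the inputs. For a class of sets of VC dimension $\nu$, with probability at least $1-e^{-t}$,

$$\sup_S|P_n(S)-P(S)|\le C\sqrt{(\nu+t)/n}.\tag{9}$$

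This is Theorem 8.3.23 of Vershynin (2018) combined with the bounded differences inequality. Except in Appendix E, $C$ denotes an absolute constant whose value may change.

### Appendix A. Proof of Proposition 1

Subtract $\inf_fV(f,y)$ from each $V(\cdot,y)$. There is then $v_0>0$ such that $V(f,y)\ge v_0$ whenever $f_y\le f_j$ for some $j\ne y$.

The function $\psi_{yj}(t)=\inf\{V(f,y):f_y-f_j=t\}$ is convex, is at least $v_0$ for $t\le0$, and has infimum $0$. It therefore has a negative subgradient $-\kappa_{yj}$ at $0$, and

$$V(f,y)\ge[v_0-\kappa_{yj}(f_y-f_j)]_+.$$

With $s=v_0/\max\kappa_{yj}$, the loss $V(sf,y)/(s\min\kappa_{yj})$ satisfies the first part of Assumption A. The second part holds because this loss is finite and has infimum $0$.

For $a\ge1$, the LUM loss satisfies

$$[1-u]_+\le\ell(u)\le2[-u]_++\frac1{1+|u|}.\tag{10}$$

The lower bound follows from convexity. The upper bound is immediate on the linear piece. On the other piece put $w=(1+c)u-c\ge0$. Then

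$$\ell(u)=\frac{(1+w/a)^{-a}}{1+c}\le\frac1{(1+c)(1+w)}\le\frac1{1+u}.$$

For the stated constants, let $v$ be the centered version of $(t,0,\dots,0)$.

- For the logistic loss, use $2V$ and $t=\log(16k)$. Note that $2\log(1+e^{-u})\ge[1-u]_+$.
- For the pairwise LUM loss, use $V$ and $t=8k$.
- For the Crammer–Singer loss $\max_{j\ne y}[1-f_y+f_j]_+$, use $t=1$.
- For the MLUM, use $V(kf,y)/(1-\gamma)$ and $t=8k/(1-\gamma)$. If $f_j$ is the largest score other than $f_y$, the sum-to-zero constraint gives $kf_j\ge f_j-f_y$. This proves the first part of Assumption A. The second follows from $V(kv,1)\le k/t$ and $V(kv,y)\le2kt$. ∎

### Appendix B. Geometry of the Priority Rule

In this appendix $P$ is regular, and its density is at least $\delta\phi$ on the cube $Q=[-1/p,1/p]^{k-1}$, where $0<\delta\le1$. For a large absolute constant $C_0\ge1280$, put

$$K=\frac{C_0}{\delta p^3},\qquad L=9\tau K,\qquad\eta=L\sqrt\varepsilon.$$

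Assume $1/n\le\varepsilon\le L^{-16}$. Note that $1\le\tau\le1/p-1$ and $\|x_m-\tau\|\le2\tau$.

Apart from a null set, $h(x)\ne h^*(x)$ requires $0<x_m-\tau\le\varepsilon^3(x_j-\tau)$ for some $2\le j<m$. Hence $P(h\ne h^*)\le k^2\varepsilon^3\le\varepsilon^2$.

Let $\mathcal S$ consist of $G$, the set $\{h\ne h^*\}$, and all intersections of a possibly unbounded axis-parallel box with at most two halfspaces. Its VC dimension is $O(k)$. By (9), with probability at least $1-e^{-3n\varepsilon}$, all deviations over $\mathcal S$ are at most $C\sqrt{k\varepsilon}$. On this event, for every $S\in\mathcal S$ and all $\varepsilon$-contaminated labels,

$$P(S)-\eta\le\frac1n\#\{i:X_i\in S,\ y_i=h(X_i)\}\le P_n(S)\le P(S)+\eta.\tag{11}$$

We work on this event. For an affine function $u$ and $m\ge2$, define

$$\rho_m(u)=\min_{s\ge0}\|u-s(x_m-\tau)\|.$$

**Lemma 1.** *Let $f$ be affine, $l<m$, $u=f_m-f_l$ and $\rho=\rho_m(u)>0$. There is a set $S\in\mathcal S$ with $P(S)\ge\rho/(K\|u\|)$ on which $\max_jf_j-f_h\ge\rho/K$.*

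*Proof.* Write $u=s(x_m-\tau)+r$, where $r$ does not depend on $x_m$. Let $\Omega$ be the following box in the coordinates other than $x_m$: all lie in $[-1/p,1/p]$, the coordinate $x_l$ exceeds $\tau$ if $l\ge2$, and the others are at most $\tau$. Its Gaussian probability is at least $p(1-kp)-kp^2\ge p/2$. On $\Omega$, we have $h=m$ if $x_m>\tau$, and $h=l$ otherwise.

Put $t=p/16$. By (8), for some sign $\sigma$ the set $\Omega'=\Omega\cap\{\sigma r\ge t\|r\|\}$ has Gaussian probability at least $p/8$. If also $\sigma(\tau-x_m)>0$, then $\max_jf_j-f_h\ge\sigma u$. Since $\phi(\tau)\ge\tau p$, the Gaussian density of $x_m$ is at least $\tau p/5$ within distance $1/\tau$ of $\tau$.

Suppose $s\ge0$. Then $\rho\le\min(\|r\|,\|u\|)$ and $s\le\|u\|$. Take

$$S=\Omega'\cap\Big\{0<\sigma(\tau-x_m)\le\frac{t\rho}{2\tau\|u\|}\Big\}.$$

On $S$ we have $\sigma u\ge t\rho/2$, and $P(S)\ge\delta p^3\rho/(1280\|u\|)$.

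Suppose $s<0$. Take $S=\Omega'\cap\{1/(2\tau)\le\sigma(\tau-x_m)\le1/\tau\}$. On $S$ we have $\sigma u\ge t\|r\|+|s|/(2\tau)\ge\|u\|/K$, and $P(S)\ge\delta p^2/80\ge1/K$. Since $\rho\le\|u\|$, this suffices. ∎

For an affine $f$, put $g_j=f_j-f_1$ and $N_j=\|g_j\|$. Let $q$ be the error of $f$ with $h$ in place of $h^*$, so that $\operatorname{Err}(f)\ge q-\varepsilon^2$.

**Lemma 2.** *Let $\Delta>0$ satisfy $\frac1n\sum_i\{\max_jf_j(X_i)-f_{y_i}(X_i)\}\le\Delta$. For $l<m$ and $u=f_m-f_l$,*

$$\rho_m(u)\le Kq\|u\|,\qquad\rho_m(u)\le K\sqrt{\Delta\|u\|}+K\eta\|u\|.\tag{12}$$

*For $2\le j<m\le k$,*

$$N_j\le Lq(N_j+N_m),\tag{13}$$

$$N_j\le2L^2\Delta+2L\sqrt{\Delta N_m}+2L\eta N_m.\tag{14}$$

*If Assumption B holds, or if $\max_j|\beta_j|\le\Delta/\varepsilon$, then*

$$N_k\le L^3\Delta/\varepsilon.\tag{15}$$

*Proof.* For (12) we may assume $\rho=\rho_m(u)>0$. The set in Lemma 1 is misclassified, which gives the first bound. By (11),

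$$\Delta\ge\frac\rho K\Big(\frac\rho{K\|u\|}-\eta\Big),$$

and solving for $\rho$ gives the second.

Next write $g_j=s(x_j-\tau)+r$ with $\|r\|=\rho_j(g_j)$. Since $g_j=g_m-(f_m-f_j)$, we can also write $g_j=s'(x_m-\tau)+r'$ with $\|r'\|\le\rho_m(g_m)+\rho_m(f_m-f_j)$. Comparing the coefficients of $x_j$ gives $s\le\|r\|+\|r'\|$. Therefore

$$N_j\le3\tau\{\rho_j(g_j)+\rho_m(g_m)+\rho_m(f_m-f_j)\}.$$

Each of the three functions has norm at most $N_j+N_m$. The first bound in (12) now gives (13). The second gives

$$N_j\le L\sqrt{\Delta(N_j+N_m)}+L\eta(N_j+N_m).$$

This implies (14), because $L\sqrt{\Delta N_j}\le N_j/4+L^2\Delta$ and $L\eta\le1/4$.

For (15), write $g_k=s(x_k-\tau)+r$ with $s\ge0$ and $\|r\|=\rho=\rho_k(g_k)$. Since $s\le|\nabla g_k|+\rho$, we always have

$$N_k\le2\tau s+\rho\le2\tau|\nabla g_k|+3\tau\rho.\tag{16}$$

We may assume $N_k\ge L^3\Delta$. Then (12) gives $\rho\le2KL^{-3/2}N_k\le N_k/(16\tau\sqrt k)$. Under the slope condition, (16) yields $N_k\le8\tau\Delta/\varepsilon$. Under Assumption B, note that every $x\in G$ satisfies

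$$-g_k(x)\ge s\tau-3\sqrt k\,\rho\ge N_k/2-4\sqrt k\,\rho\ge N_k/4.$$

The points of $G$ with label $k$ therefore give $\Delta\ge\varepsilon N_k/(64k)$. Both cases imply (15). ∎

### Appendix C. Proof of Theorem 1

Apply Appendix B with $\delta=1$, and note that $L\le(k\Gamma)^C$. By (11), the fraction of labels other than $1$ is at most $kp+\eta$. The constant vector $v$ of Assumption A thus has training loss at most $1/8+\Gamma(kp+\eta)\le1/4$, and so does $f$. By Assumption A, Lemma 2 applies with $\Delta=1$.

We first show that $N_2>1/8$. Otherwise Chebyshev's inequality gives $P(h=1,\ g_2\ge-1/2)\ge7/8$. A point of this set with label $1$ has loss at least $1/2$. By (11), the training loss would then be at least $(7/8-\eta)/2>1/4$, a contradiction.

Next we bound $N_3$. By (15), $N_k\le L^3/\varepsilon$, and then (14) gives $N_{k-1}\le L^6\varepsilon^{-1/2}$. If $m\ge3$ and $N_m\le L^6T$ with $1\le T\le\varepsilon^{-1/2}$, then (14) gives

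$$N_{m-1}\le2L^2+2L^4\sqrt T+2L^8\varepsilon^{1/4}\sqrt T\le L^6\sqrt T.$$

Hence $N_3\le L^6\varepsilon^{-2^{-(k-3)}}$ for every $k\ge3$. Finally, (13) gives

$$q\ge\frac{N_2}{L(N_2+N_3)}\ge\frac1{L(1+8N_3)}\ge\frac{\varepsilon^{2^{-(k-3)}}}{9L^7}.$$

Subtracting $\varepsilon^2$ leaves at least $L^{-8}\varepsilon^{2^{-(k-3)}}$. ∎

### Appendix D. Proof of Theorem 2(a)

**Optimality conditions.** The losses in (4) depend only on score differences, and centering $f$ does not increase the ridge penalty. A minimizer $\hat f$ is therefore also a minimizer without the sum-to-zero constraint. Hence there are weights $\alpha_{ij}\in[0,1]$ such that, for all affine $U=(U_1,\dots,U_k)$,

$$\frac1n\sum_i\sum_{j\ne y_i}\alpha_{ij}(U_{y_i}-U_j)(X_i)=\lambda\sum_j\hat\beta_j^T\nabla U_j.\tag{17}$$

Put $u_{ij}=(\hat f_{y_i}-\hat f_j)(X_i)$. For the logistic loss, $\alpha_{ij}$ is the fitted probability of class $j$. For the pairwise loss, $-\alpha_{ij}$ is a subgradient of $\ell$ at $u_{ij}$. In both cases:

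- **(W1)** $\sum_j\alpha_{ij}\ge1/2$ if some $u_{ij}\le0$.
- **(W2)** $\alpha_{ij}\ge1/(3k)$ if $\hat f_j(X_i)\ge\max_l\hat f_l(X_i)-1/2$.
- **(W3)** $\alpha_{ij}\le4/u_{ij}^2$ if $u_{ij}>0$.

These are immediate for the logistic and hinge losses. For finite $c$, we have $-\ell'=1$ on the linear piece. Beyond it, $-\ell'(u)=(1+w/a)^{-a-1}\ge e^{-2w}$, and $w\le u$ when $u\le1$. This gives (W1) and (W2). Convexity and (10) give $\alpha_{ij}u_{ij}/2\le\ell(u_{ij}/2)\le2/u_{ij}$, which is (W3).

**Sample properties.** Each of the following fails with probability at most $e^{-5n\varepsilon}$.

- **(S1)** $P_n(|u|\le t)\le C(t+\sqrt\varepsilon)$ for all affine $u$ with $\|u\|=1$ and all $t>0$.
- **(S2)** $\frac1n\sum_iw_i|u(X_i)|\le C\Lambda(\varepsilon+\frac1n\sum_iw_i)$ for all $\|u\|\le1$ and all $w_i\in[0,1]$.
- **(S3)** For all affine $f$, $\operatorname{Err}(f)$ exceeds its empirical version by at most $Ck^2\sqrt\varepsilon$.

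Property (S1) follows from (8) and (9). So does (S3), since the error sets are determined by $k(k-1)$ halfspaces and have VC dimension $O(dk^2\log k)$.

For (S2), let $m=\lceil\varepsilon n\rceil\ge d$. Fix $m$ indices and $m$ signs. By regularity and Gaussian concentration, $|\sum\pm X_i|$ exceeds $\sqrt m(\sqrt d+t)$ with probability at most $2^me^{-t^2/2}$. Take $t=C\Lambda\sqrt m$ and a union bound over the at most $(2e/\varepsilon)^m$ choices. For every $\|u\|\le1$, the $m$ largest values of $|u(X_i)|$ then sum to at most $C\Lambda m$. Each remaining value is at most $C\Lambda$, which proves (S2).

Let $I$ be the set of correctly labeled indices, and put $d_{lj}=\|f_l^*-f_j^*\|$. For $l\ne j$ define

$$A_{lj}=\frac1n\sum_{i\in I:\,y_i=l}\alpha_{ij},\qquad H_{lj}=\frac1n\sum_{i\in I:\,y_i=l}\alpha_{ij}\frac{(f_l^*-f_j^*)(X_i)}{d_{lj}}.$$

Every term of $H_{lj}$ is nonnegative. By (S1), $A_{lj}\le H_{lj}/t+C(t+\sqrt\varepsilon)$ for every $t>0$. Thus

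$$A_{lj}\le C\big(\sqrt{H_{lj}}+\sqrt\varepsilon\big).\tag{18}$$

**A tree of scales.** For a set $S$ of at least two classes, let $D_S=\max_{l,j\in S}d_{lj}$. The graph on $S$ that joins classes at distance less than $D_S/k$ is disconnected. We can therefore split $S$ into two nonempty parts with all cross distances at least $D_S/k$.

Start with the set of all classes at depth $1$, and split recursively. Every pair is separated at a node of depth at most $k-1$. Let $\mu_r$ be $k^2\varepsilon$ plus the sum of $A_{lj}$ over the ordered pairs separated at depth at most $r$. In particular, $\mu_0=k^2\varepsilon$.

Fix a node $S$ of depth $r$ with at least two classes, and a class $j_0\in S$. In (17), take $U_j=(f_j^*-f_{j_0}^*)/D_S$ for $j\in S$, and $U_j=0$ otherwise. The objective at $f=0$ is at most $k$, so the right side of (17) is at most $k\sqrt{2\lambda}\le2k\varepsilon$. By (S2), the indices outside $I$ contribute at least $-Ck\Lambda\varepsilon$ to the left side. For the indices in $I$, there are three kinds of pairs $(l,j)$.

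- A pair inside $S$ contributes $H_{lj}d_{lj}/D_S\ge0$.
- A pair outside $S$ contributes $0$.
- A pair with exactly one class in $S$ was separated earlier. By (S2), it contributes at least $-C\Lambda(A_{lj}+\varepsilon)$.

Consequently $H_{lj}\le Ck\Lambda\mu_{r-1}$ for each pair separated at $S$. Since $\mu_r$ is nondecreasing, the same bound holds for pairs separated earlier. Summing (18) gives

$$\mu_r\le\sqrt{B\mu_{r-1}},\qquad B=Ck^5\Lambda.$$

As $\mu_0\le B\varepsilon$, it follows that $\mu_{k-1}\le B\varepsilon^{2^{-(k-1)}}$. By (W1), the empirical error against $h^*$ is at most $2\mu_{k-1}+\varepsilon$. Property (S3) completes the proof. ∎

### Appendix E. Proof of Theorem 2(b)

Let $P$ be supported on $Q$, with density proportional to $\delta\phi$ on $\{h=2\}$ and to $\phi$ elsewhere. The normalizing constant lies in $[1/2,1]$, so Appendix B applies. The number $\delta$ depends only on $k$ and is chosen in Step 2. Here $C$ may depend on $k$ and $\delta$, and $\varepsilon$ is sufficiently small.

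By (11), at least $\lfloor\varepsilon n\rfloor$ inputs lie in $G$. Give label $k$ to exactly that many of them, and keep all other labels correct. Assumption B then holds. Let $f$ be any minimizer. We may assume $Lq\le1/3$, since otherwise there is nothing to prove. Put $N=\max(1,N_2)$.

**Step 1: $N\le C\Lambda\varepsilon^{-2^{-(k-1)}}$.** Let $R$ be the minimum of (1) plus $\varepsilon$, so that $R\le k+1$. The losses in (4) dominate $\max_jf_j-f_y$, so Lemma 2 applies with $\Delta=R$. Put

$$Z=1+N_k/R,\qquad z=Z^{2^{-(k-2)}}.$$

By (15), $Z\le C/\varepsilon$. Hence $\eta T\le C\sqrt T$ for $1\le T\le Z$, and $k-2$ applications of (14) give

$$N_2\le CRz.\tag{19}$$

If $N_k\le R$, this proves the claim. Otherwise we compare $f$ with the centered version of

$$\tilde f_1=0,\qquad\tilde f_j=s_j(x_j-\tau),\qqu\, s_j=\kappa Rz^{2^{j-2}},$$

where $0<\kappa\le1$. Note that $s_k=\kappa RZ\le2\kappa N_k$, and so $\varepsilon s_k\le C\kappa R$. The constants in the next estimates do not depend on $\kappa$.

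By (16) and the first bound in (12), $N_k\le4\tau|\nabla g_k|$. The penalty of $\tilde f$ is therefore at most $C\kappa^2$ times that of $f$, and hence at most $C\kappa^2R$. By (10), and directly for the logistic loss,

$$V(\tilde f,y)\le\sum_{j\ne y}\Big\{2[\tilde f_j-\tilde f_y]_++\frac1{1+|\tilde f_j-\tilde f_y|}\Big\}.$$

Every difference $\tilde f_j-\tilde f_y$ has norm at least $s_2$. Integrating (8) and (11) over level sets shows that the second terms have average at most $C\eta+C\log(2+s_2)/s_2$.

For the first terms, the relabeled points contribute at most $C\varepsilon s_k$. At the other points $y=h^*(x)$, so $\tilde f_y\ge0$, and there are three cases.

- If $j=1$, the term is zero.
- If $j>y$, then $x_j-\tau\le\varepsilon^3/p$, so the term is at most $C\varepsilon s_k$.
- If $2\le j<y$, put $\vartheta=s_{y-1}/s_y\ge Z^{-1/2}\ge\eta/C$. The term is at most $2s_{y-1}/p$, and it vanishes unless $0\le x_y-\tau\le\vartheta/p$. By (11), its average is at most $Cs_{y-1}\vartheta=C\kappa R$.

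The optimality of $f$ now gives

$$R\le C\kappa R+C\sqrt\varepsilon+C\frac{\log(2+\kappa Rz)}{\kappa Rz}.$$

Fix $\kappa$ so that the first term is at most $R/2$, and multiply by $z$. Since $k\ge3$, we have $\sqrt\varepsilon\,z\le C$. We obtain $Rz\le C+C\Lambda^2z/(Rz)$, and so $Rz\le C\Lambda\sqrt z$. Together with (19) and $Z\le C/\varepsilon$, this proves the claim.

**Step 2: $q+\eta\ge1/(CN)$.** By (12), $g_2=s(x_2-\tau)+r$ with $0\le s\le N$ and $\|r\|\le KqN$. If $|r|>1/4$ somewhere on $Q$, then $qN\ge1/C$ and the claim holds. Assume therefore that $|r|\le1/4$ on $Q$.

Taking $U_2=1$ and all other $U_j=0$ in (17) gives

$$\frac1n\sum_{i:\,y_i\ne2}\alpha_{i2}=\frac1n\sum_{i:\,y_i=2}\sum_{j\ne2}\alpha_{ij}.\tag{20}$$

On the box $Q\cap\{h=1,\ x_2\ge\tau-1/(4N)\}$ we have $g_2\ge-1/2$. Its probability is at least $\pi_k/N$, where $\pi_k>0$ does not depend on $\delta$. By (11), the fraction of inputs with $h=1$ at which $f_1$ is not maximal is at most $k(q+\eta)$. By (W2), the left side of (20) is thus at least

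$$\frac{\pi_k}{3kN}-C(q+\eta).$$

For the right side, fix $j\ne2$ and let $u=f_2-f_j$. Then $\|u\|\ge N_2$. This is clear for $j=1$, and for $j\ge3$ it holds because (13) gives $N_j\ge2N_2$.

By (11), the fraction of indices with $y_i\ne h(X_i)$ is at most $\eta$, and $P_n(h=2,\ u\le0)\le q+\eta$. The density on $\{h=2\}$ is at most $2\delta\phi$. By (W3), (8) and (11), the remaining indices contribute at most

$$\eta+\int_0^1P\big(h=2,\ |u|\le2/\sqrt t\big)\,dt\le\eta+\frac{32\delta}N.$$

The right side of (20) is therefore at most $32k\delta/N+C(q+\eta)$. Choosing $\delta=\pi_k/(200k^2)$ proves the claim.

The two steps give $q\ge(C\Lambda)^{-1}\varepsilon^{2^{-(k-1)}}-\eta$. For $k\ge3$, both $\eta$ and $\varepsilon^2$ are of smaller order than the first term. ∎

### Appendix F. Proof of Theorem 3

**A reference rule with a bounded range of scales.** Use the tree of Appendix D, and put $\kappa=\varepsilon^2/(25k^6)$. Choose a class $j(S)$ in each node $S$. Set $M=1$ at the root. For a child $T$ of $S$ that is not a leaf, set

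$$M_T=\max\{M_S,\ \kappa M_SD_S/D_T\}.$$

Then $\kappa M_SD_S\le M_TD_T\le M_SD_S$. Define $f_j^\circ$ as the sum of $M_S(f^*_{j(T)}-f^*_{j(S)})$ over the edges $S\to T$ on the path from the root to $\{j\}$.

Suppose that $l$ and $j$ are separated at $S$. A descendant $T$ of $S$ with $M_T\ne M_S$ satisfies $M_TD_T\le\kappa M_SD_S$. There are fewer than $k$ internal nodes, so

$$\|f_l^\circ-f_j^\circ-M_S(f_l^*-f_j^*)\|\le k\kappa M_SD_S\le k^2\kappa M_Sd_{lj}.$$

After rescaling $f^\circ$, all distances $d_{lj}^\circ=\|f_l^\circ-f_j^\circ\|$ therefore lie in $[\kappa^k/(3k),1]$.

If $\|u\|=1$ and $\|r\|\le\zeta\le1$, then (8) and Chebyshev's inequality give $P(|u|\le|r|)\le10\sqrt\zeta$. Applying this to each pair with $\zeta=k^2\kappa$ shows that the rule of $f^\circ$ differs from $h^*$ with probability at most $5k^3\sqrt\kappa=\varepsilon$. By Chernoff's inequality, they differ on at most $10\varepsilon n$ inputs, except with probability $e^{-5n\varepsilon}$.

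We work on this event together with (S1)–(S3). Their intersection has probability at least $1-4e^{-5n\varepsilon}\ge1-e^{-3n\varepsilon}$. Let $I$ now be the set of indices at which $y_i$ maximizes $f^\circ(X_i)$. At most $11\varepsilon n$ indices lie outside $I$.

**The invariant.** We claim that $\omega_{lj}d_{lj}^\circ\le1$ for all pairs throughout the algorithm. This holds initially. Suppose that it holds when (7) is solved.

Let $-\alpha_{ij}$ be the subgradients of $\ell$ in the optimality condition for (7). Define $A_{lj}$ and $H_{lj}$ as before, with $f^\circ$ in place of $f^*$, so that (18) still holds. The optimality condition in the direction $f^\circ$ gives

$$\frac1n\sum_i\sum_{j\ne y_i}\alpha_{ij}\omega_{y_ij}(f_{y_i}^\circ-f_j^\circ)(X_i)\le\varepsilon^2\sum_{l<j}\omega_{lj}\|\hat f_l-\hat f_j\|\le k^{3/2}\varepsilon.$$

The last step uses Cauchy–Schwarz and the fact that the penalty in (7) is at most $k$. By (S2), the indices outside $I$ contribute at least $-Ck\Lambda\varepsilon$ to the left side. All other terms are nonnegative, so every pair satisfies

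$$\omega_{lj}d_{lj}^\circ H_{lj}\le Ck^2\Lambda\varepsilon.\tag{21}$$

Suppose that $E_{lj}>\theta$. Since $\alpha_{ij}=1$ at a nonpositive margin, $A_{lj}\ge\theta-11\varepsilon$. For $C_1$ large enough, (18) gives $H_{lj}\ge\theta^2/C$, and then (21) gives $\omega_{lj}d_{lj}^\circ\le1/2$. Doubling this weight therefore preserves the invariant.

**Conclusion.** By the invariant, each weight is doubled at most $\log_2(3k\kappa^{-k})\le Ck\log(k/\varepsilon)$ times. Every fit except the last doubles some weight, which bounds the number of fits. At termination, the empirical error against $h^*$ is at most $k^2\theta+\varepsilon$. Property (S3) gives the stated bound on $\operatorname{Err}(\hat f)$. ∎

## References

Ben-David S, Loker D, Srebro N, Sridharan K. Minimizing the misclassification error rate using a surrogate convex loss. ICML. 2012.

Chubanov S. A polynomial projection algorithm for linear feasibility problems. Mathematical Programming. 2015; 153:687–713.

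Crammer K, Singer Y. On the algorithmic implementation of multiclass kernel-based vector machines. Journal of Machine Learning Research. 2001; 2:265–292.

Daniely A, Sabato S, Shalev-Shwartz S. Multiclass learning approaches: a theoretical comparison with implications. NIPS. 2012.

Diakonikolas I, Iakovidis G, Ma M. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428. 2026.

Diakonikolas I, Kane DM, Ma M. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961. 2026.

Diakonikolas I, Kontonis V, Tzamos C, Zarifis N. Non-convex SGD learns halfspaces with adversarial label noise. NeurIPS. 2020.

Frei S, Cao Y, Gu Q. Agnostic learning of halfspaces with gradient descent via soft margins. ICML. 2021.

Ji Z, Ahn K, Awasthi P, Kale S, Karp S. Agnostic learnability of halfspaces via logistic loss. ICML. 2022.

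Liu Y, Zhang HH, Wu Y. Hard or soft classification? Large-margin unified machines. Journal of the American Statistical Association. 2011; 106:166–177.

Long PM, Servedio RA. Random classification noise defeats all convex potential boosters. Machine Learning. 2010; 78:287–304.

Marron JS, Todd M, Ahn J. Distance weighted discrimination. Journal of the American Statistical Association. 2007; 102:1267–1271.

Sturm JF. Error bounds for linear matrix inequalities. SIAM Journal on Optimization. 2000; 10:1228–1248.

Tewari A, Bartlett PL. On the consistency of multiclass classification methods. Journal of Machine Learning Research. 2007; 8:1007–1025.

van Rooyen B, Menon AK, Williamson RC. Learning with symmetric label noise: the importance of being unhinged. NIPS. 2015.

Vershynin R. High-Dimensional Probability. Cambridge University Press; 2018.

Weston J, Watkins C. Support vector machines for multi-class pattern recognition. ESANN. 1999:219–224.

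Wu Y, Liu Y. Robust truncated-hinge-loss support vector machines. Journal of the American Statistical Association. 2007; 102:974–983.

Zhang C, Liu Y. Multicategory large-margin unified machines. Journal of Machine Learning Research. 2013; 14:1349–1386.

Zhang T. Statistical analysis of some multi-category large margin classification methods. Journal of Machine Learning Research. 2004; 5:1225–1251.
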